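# Non-reversible Parallel Tempering beyond the Communication Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering (PT) is judged by how often its replicas travel between the extreme temperatures. With rejection rates $r_p$, the deterministic even-odd (DEO) scheme completes round trips at rate $(2+2\sum_p \frac{r_p}{1-r_p})^{-1}$. As chains are added, this rate saturates at a value fixed by the global communication barrier. We determine the best rate over *all* exact even-odd schemes, with arbitrary memory and arbitrary windows. It is given by the same formula with each $r_p$ replaced by a Le Cam divergence $\kappa_p\in[r_p^2,r_p]$. Under the standard model of efficient local exploration, this expression is always an upper bound. It is always attained up to a universal factor, and it is attained asymptotically in both the ballistic and the diffusive regime. In particular, the barrier can be removed: an exact, tuning-free rule with one extra number per replica has rate tending to $1/2$. For local kernels that mix slowly within modes and never cross between them, the same rule attains the optimal limiting rate. At a fixed rejection rate, in contrast, every exact scheme on $P$ chains has round trip time $\Omega(P^2)$. Reaching $O(P\log P)$ forces a relative bias of $\exp(\Omega(P/\log P))$ on some two-mode target.

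## 1 Introduction

A local sampler for a multi-modal distribution can stay in one mode for a very long time. PT therefore simulates a ladder of distributions
$$\pi_p(dx)=\pi_{\beta_p}(dx)\propto e^{-\beta_pU(x)}dx,\qquad \beta_1>\dots>\beta_P,$$
where $U$ is the energy, $dx$ is any base measure and $\pi_1$ is the target. Each level holds one replica. An iteration first applies a $\pi_p$-invariant local kernel $K_p$ at every level (*exploration*) and then permutes the replicas (*communication*). The Metropolis rule swaps levels $p$ and $p+1$ with probability $1\wedge e^{-\Delta_p}$, where
$$\Delta_p=(\beta_p-\beta_{p+1})\big(U(x_{p+1})-U(x_p)\big).$$
This preserves $\Pi=\pi_1\otimes\dots\otimes\pi_P$. We write $r_p=1-\mathbb E_\Pi[1\wedge e^{-\Delta_p}]$ and $\Lambda=\sum_{p<P}r_p$.

Syed et al. (2022) showed that, under efficient local exploration, DEO has round trip rate
$$J_{\rm DEO}=\frac1{2+2\sum_{p<P} r_p/(1-r_p)}.\tag{1}$$
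On ever finer ladders $\Lambda$ tends to the *global communication barrier* $\Lambda_\infty$, and (1) tends to $1/(2+2\Lambda_\infty)$. Deng et al. (2022) asked for a better scheme when rejections are frequent. They reduced the round trip time from $O(P^2)$ to $O(P\log P)$, but their scheme does not preserve $\Pi$.

This leaves the basic question open: *how fast can an exact scheme communicate?* Theorem 1 gives the optimal rate among even-odd schemes, which exceeds (1) by a factor $1+\Lambda_\infty$ on fine ladders. Theorem 2 gives the optimal limiting rate without efficient local exploration. Theorems 3 and 4 show that, at a fixed rejection rate, the speed obtained by Deng et al. is incompatible with exactness.

Throughout, $c$ and $C$ are positive universal constants unless stated otherwise.

## 2 Preliminaries

**Exact schemes.** A *scheme* is a Markov kernel that reads the states $x=(x_1,\dots,x_P)$ and a memory $m$, permutes the replicas and updates the memory. We write $(x',m')$ for its output. All spaces are standard Borel. A scheme is *exact* if it preserves $\Pi\otimes\nu$ for some probability measure $\nu$. It then preserves $\Pi$ whatever the local kernels are. Adjacent sweeps, all-pairs exchange, infinite swapping (Dupuis et al. 2012) and DEO are all exact.

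**Even-odd schemes.** A scheme is *even-odd* if the following hold:

- Each iteration is even or odd, each with probability $1/2$ under $\nu$.
- The type of an iteration can be read from $m$ and also from $m'$.
- Only the *active* pairs $(p,p+1)$, those with $p$ of that parity, may swap.

This class contains DEO (Okabe et al. 2001), the stochastic even-odd scheme SEO, and schedules with windows of any size. The swap decisions may depend on all the states and on the whole memory.

**Round trips.** Give a replica *color* 1 if the last end of the ladder it visited is level $P$, and color 0 otherwise. Colors are updated right after communication, and a change of color is an *arrival*. The *round trip rate* $J$ is the stationary probability of an arrival at level 1 in a given iteration. The mean number of replicas of color 1 is constant, so arrivals at level $P$ have the same rate. The *round trip time* is $T=P/J$, which agrees with the mean round trip time in the renewal model of Syed et al. and Deng et al.

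We use the two standard assumptions of that model.

- **(B1) Stationarity.** The process $(x,m)$ is stationary with law $\Pi\otimes\nu$.
- **(B2) Efficient local exploration.** The scheme sees the states only through their energies. After exploration, the energies have their law under $\Pi$ and are independent of all earlier energies, memories and permutations.

**Lowering the barrier.** Earlier exact improvements on (1) make the rejection rates smaller. They change the path (Syed et al. 2021), or insert transports between levels (Ballard and Jarzynski 2009; Zhang et al. 2025; Yu et al. 2026). For DEO itself, Surjanovic et al. (2024) bound the mixing time in terms of $\Lambda$, and Roberts and Rosenthal (2025) find the optimal spacing. We keep the ladder, the local kernels and the number of energy evaluations fixed.

**Persistent acceptance variables.** Creutz (1983) paid for energy changes from an auxiliary reservoir. Neal (2020) observed that retaining the Metropolis uniform variable clusters rejections, which helps samplers that reverse direction when they reject. Bou-Rabee (2026) analyzes this effect for kinetic Langevin dynamics. Our first rule builds on this idea. The additional difficulty in PT is that one rejection reverses *two* replicas. Our second rule is related in spirit to giving a continuous temperature a momentum (Graham and Storkey 2017).

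## 3 Optimal exact scheme for PT

### 3.1 Two exact generalizations of DEO

Both rules alternate even and odd iterations as DEO does. Each replica carries one real variable, which travels with it. These variables are independent at the start. A replica that is idle at level 1 or $P$ redraws its variable.

> **Algorithm 1 (budget rule).** Each replica carries a budget $b\sim\mathrm{Gamma}(\frac12,1)$. For each active pair:
> 1. Set $S=b_p+b_{p+1}$.
> 2. If $S>\Delta_p$, swap the replicas and multiply both budgets by $1-\Delta_p/S$. Otherwise do nothing.

Since $S$ is a standard exponential variable, the rejection rate is still $r_p$. However, a rejection requires *both* budgets to be small, so a replica with a large budget is not stopped by any partner.

To state the second rule, define
$$\kappa_p=\mathbb E_\Pi\tanh(\Delta_p/2),\qquad \rho_p=\frac{\kappa_p}{1-\kappa_p},\qquad R=\sum_{p<P}\rho_p .$$
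The rate $r_p$ is the total variation distance between $\pi_p\otimes\pi_{p+1}$ and $\pi_{p+1}\otimes\pi_p$, while $\kappa_p$ is their Le Cam divergence. Equivalently, $1-\kappa_p$ is twice the mean Barker acceptance probability. The same overlap governs the variance of Bennett's (1976) estimator. We have $r_p^2\le\kappa_p\le r_p$ (Section A.1).

> **Algorithm 2 (momentum rule).** Fix $\varepsilon>0$ and set $\varepsilon_p=\varepsilon(1+\rho_p)$. Each replica carries a momentum $y\sim\mathcal N(0,2)$. For each active pair:
> 1. Set $\theta=\tanh(\Delta_p/2)$, $\bar y=(y_p+y_{p+1})/2$, $w=(y_p-y_{p+1})/2$ and $z=w+\varepsilon_p$.
> 2. Set $z'=F_{-\theta}^{-1}(F_\theta(z))$, where $F_\theta(z)=\frac{1+\theta}2\Phi(z-\varepsilon_p)+\frac{1-\theta}2\Phi(z+\varepsilon_p)$ and $\Phi$ is the standard normal distribution function.
> 3. Swap with probability $1/(1+e^{\Delta_p-2\varepsilon_pz'})$. Set $w'=z'-\varepsilon_p$ after a swap and $w'=z'+\varepsilon_p$ otherwise.
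> 4. Give momentum $\bar y+w'$ to the replica that was at level $p$, and $\bar y-w'$ to the other.

**Lemma 1.** *Both rules are exact. The momentum rule stays exact for arbitrary values of $\varepsilon_p$, and also if some pairs use the Metropolis rule instead.*

The proof is in Section A.2. In particular, errors in estimating $\rho_p$ affect only the speed.

### 3.2 Analysis of the optimal round trip rate

**Theorem 1.** *Assume (B1) and (B2). For every energy and every ladder the following hold.*

*(a) Every exact even-odd scheme satisfies*
$$J\le\frac1{2+2R}=\frac1{2+2\sum_{p<P}\kappa_p/(1-\kappa_p)} .$$

*(b) For a suitable $\varepsilon$, using the momentum rule on the pairs with $\rho_p\le1$ and the Metropolis rule on the others gives $J\ge c/(2+2R)$.*

*(c) For a suitable $\varepsilon$, the momentum rule satisfies*
$$J\ge\frac{1-C\eta}{2+2R},\qquad \eta=\left(\frac{(1+\max_p\rho_p)\log(2+R)}{R}\right)^{1/3}.$$

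*(d) The budget rule satisfies $J\ge\frac12-CR^{1/4}$.*

The optimal round trip time $T_\star$ among exact even-odd schemes is therefore always within a universal factor of $2P(1+R)$. It is asymptotic to $2P(1+R)$ when $R\to0$ (the ballistic regime), and when $R\to\infty$ with the $\rho_p$ bounded (the diffusive regime).

The proof is in Section B. For (a), exactness makes the energies look fresh in both directions of time. Moving color down the ladder must then correlate colors with energies, and the total correlation is limited by the arrival rate. The forward-backward martingale decomposition of Lyons and Zheng (1988) suggested this argument. For (b) and (c), the momentum rule is designed so that position plus momentum is almost a martingale.

### 3.3 Discussion of the number of chains

**Corollary 1.** *Assume (B1) and (B2).*

*(i) Fix $\beta_1$ and $\beta_P$, let $U$ be integrable at both, and space the $\beta_p$ equally. Then $R=O(1/P)$, and the budget rule has $J\to1/2$.*

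*(ii) Suppose the energy is Gaussian with variance $v$ at every temperature, and let $L=(\beta_1-\beta_P)\sqrt v$ be the thermodynamic length. Then every ladder has*
$$T_\star\ge 2P+L^2 .$$
*Equal spacing attains this bound up to a universal factor when $P\ge L+1$. As $L\to\infty$, it attains it asymptotically when $L\ll P\ll L^2$ or $P\gg L^2$.*

The proof is in Section B.5. The Gaussian model in (ii) is the usual high-dimensional approximation. In that model DEO has $T\sim2P(1+L/\sqrt\pi)$ on fine ladders. Its rate stops growing once $P$ is of order $L$, whereas the optimal rate keeps growing linearly until $P$ is of order $L^2$.

One can also spend extra processors on independent short ladders. The relevant cost is then $T$, which equals the number of local updates per round trip. The best spacing for DEO gives $T\approx2.12L^2$, by the numerical optimization of Roberts and Rosenthal (2025). In total work the gain is therefore a factor of about 2.12, and (ii) shows that no exact even-odd scheme gains more. The unbounded gain is in the throughput of a single ladder.

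| Scheme | Exact | $T$ for fixed $r_p=r$, $\rho_p=\rho$ | $T$ for a fixed target, $P\to\infty$ |
|---|---|---|---|
| SEO | yes | $\sim 2P^2/(1-r)$ | $\sim2P^2$ |
| DEO | yes | $\sim 2P^2r/(1-r)$ | $\sim2P(1+\Lambda_\infty)$ |
| Windowed DEO | no | $O(P\log P)$ | $O(P)$ |
| Best exact even-odd scheme | yes | $\sim2P^2\rho$ (momentum rule) | $\sim2P$ (budget rule) |

*Table 1: Round trip times under (B2). The first two rows are from Syed et al. (2022) and the third is from Deng et al. (2022).*

## 4 Imperfect exploration and big data

### 4.1 Analysis without efficient local exploration

The removal of the barrier does not depend on (B2). Fix $\beta_1$ and $\beta_P$, let $P\to\infty$, and assume the following instead.

- **(C1) Fine ladder.** $U^2$ is integrable under $\pi_1$ and $\pi_P$, and $\max_p(\beta_p-\beta_{p+1})=O(1/P)$.
- **(C2) Mixing within modes.** The state space is partitioned into fixed modes $A_1,\dots,A_N$ of positive mass. For $p<P$, the kernel $K_p$ never leaves the current mode. There is $\gamma<1$, independent of $p$ and $P$, such that $\|K_p\psi\|_{L^2(\pi_p)}\le\gamma\|\psi\|_{L^2(\pi_p)}$ whenever $p<P$ and $\psi$ has $\pi_p$-mean zero on every mode.

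**Theorem 2.** *Under (B1), (C1) and (C2), the budget rule satisfies*
$$\lim_{P\to\infty}J=\frac12\sum_{k=1}^N\ \min_{\beta_P\le\beta\le\beta_1}\pi_\beta(A_k),$$
*and no sequence of exact even-odd schemes has a larger upper limit.*

The proof is in Section C.1. Neither $\Lambda_\infty$ nor $\gamma$ appears in the limit. The only remaining obstacle is the loss of mode weight along the path, which Woodard, Schmidler and Huber (2009) identified through their notion of persistence.

The next bound allows arbitrary permutations of the replicas and places no condition on the target.

**Theorem 3.** *Assume (B1), and let each $K_p$ be reversible and positive semidefinite on $L^2(\pi_p)$. Then every exact scheme satisfies $T\ge\Lambda^2/200$. In particular, if all $r_p\ge r$, then $T\ge r^2(P-1)^2/200$.*

The hypothesis covers exact resampling, Langevin diffusion run for any time, random-scan Gibbs updates and every lazy reversible kernel. The proof is in Section C.3.

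### 4.2 Approximation analysis

Deng et al. (2022) propose to reduce the bias of their scheme with a correction term depending on the window. One might hope that some correction keeps the speed and restores at least the law of the target chain. We now rule this out.

Take any scheme, exact or not, whose initial memory is independent of the states. Run it for $n$ iterations with $K_p(x,\cdot)=\pi_p$. A *descent* is a passage of a replica from level $P$ to level 1 that visits neither in between. Let $nJ_n>0$ be the expected number of descents, and let $T_n=P/J_n$.

Now split the target into two modes without changing the law of $x$. Given a bounded function $\chi>0$ and a small $\alpha>0$, attach to each state a binary label that equals 1 with conditional probability $\alpha\chi(x)$. The energy and the scheme ignore the label. Exploration redraws $x$ given the label at levels $p<P$, and redraws both at level $P$.

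Start from the product law. Let $B_n$ be the expected fraction of the $n$ iterations after which the target chain has label 1, divided by the true weight $\alpha\pi_1(\chi)$. A scheme that preserves the target marginal has $B_n=1$.

**Theorem 4.** *For every scheme and every $n$ with $J_n>0$, there is a function $\chi$ such that, for all small enough $\alpha$,*
$$B_n\ge c\,J_n\exp(c\Lambda^2/T_n).$$

The proof is in Section C.4. At a fixed rejection rate, any scheme with $T_n=O(P\log P)$ overweights some mode by a factor $\exp(\Omega(P/\log P))$. This includes windowed DEO with its optimal window and large $n$. The mode is rare, so the statement concerns relative error.

### 4.3 Noisy energies

Suppose only $\widetilde U(x)\sim\mathcal N(U(x),\sigma^2)$ is available, with $\sigma$ known. At level $p$ put $V=\widetilde U(x)-\beta_p\sigma^2$. Completing the square shows that $(x,V)$ has density proportional to
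$$e^{-\beta_pV}e^{-(V-U(x))^2/(2\sigma^2)} .$$
This is again a ladder, now with energy $V$. Its Metropolis rule is the corrected swap of Ceperley and Dewing (1999) and Deng et al. (2020). Algorithms 1 and 2 therefore remain exact with $V$ in place of $U$, and the theorems apply to this extended ladder under their stated assumptions.

## 5 Conclusion

The communication barrier of DEO comes from deciding each swap independently of earlier ones. With memory, the optimal rate of an exact even-odd scheme is governed by the Le Cam divergence, and one number per replica suffices to approach it. At a fixed rejection rate, exactness forces a quadratic round trip time.

Two constants remain undetermined: the optimal one when $R$ is of order one, and the optimal one for arbitrary permutations. The results concern stationary communication rates, and we report no experiments.

---

## A Background

### A.1 The Le Cam divergence

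Fix a pair and drop the index $p$. Let $\mu=\pi_p\otimes\pi_{p+1}$, and let $\bar\mu$ be its symmetrization under exchange of the two states. The exchanged measure has density $e^{-\Delta}$ with respect to $\mu$. Hence
$$\mu=(1+\theta)\bar\mu,\qquad \theta=\tanh(\Delta/2).$$
Both $\Delta$ and $\theta$ change sign under exchange. For any such antisymmetric function $\psi$,
$$\mu(\psi)=\bar\mu(\theta\psi),\qquad\mu(\psi^2)=\bar\mu(\psi^2).\tag{2}$$
Thus $\kappa=\mu(\theta)=\mu(\theta^2)=\bar\mu(\theta^2)$ and $\mathrm{Var}_\mu\theta=\kappa(1-\kappa)$.

Also $r=\bar\mu(|\theta|)$, so $r^2\le\kappa\le r$. In particular $1-\kappa\le2(1-r)$, which gives
$$\frac r{1-r}\le1+2\rho.\tag{3}$$

### A.2 Proof of Lemma 1

Active pairs are disjoint, so it suffices to treat one pair.

*Budget rule.* The sum $S$ is standard exponential. The share $f=b_p/S$ is independent of $S$ and has the same law as $1-f$. On $\{S>\Delta\}$ the rule is the map
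$$(x_p,x_{p+1},S,f)\mapsto(x_{p+1},x_p,S-\Delta,1-f).$$
This is an involution of $\{S>\max(0,\Delta)\}$. It translates $S$ and preserves the density $\pi_p(x_p)\pi_{p+1}(x_{p+1})e^{-S}$. Elsewhere the rule is the identity.

*Momentum rule.* Tag one replica of the pair. Let $s=1$ if it starts at the lower level $p$ and $s=-1$ otherwise, and define $s'$ likewise after the step. Let $\theta=s\tanh(\Delta/2)$, which depends only on the tagged state and the partner's state. Let $w$ be half of the tagged momentum minus half of the partner's.

Since $F_{-\theta}(-z)=1-F_\theta(z)$, the rule takes the same form for either choice of tag:
$$z=w+\varepsilon_ps,\qquad z'=F_{-\theta}^{-1}F_\theta(z),\qquad \mathbb P(s'\mid z',\theta)\propto(1+s'\theta)\Phi'(z'+\varepsilon_ps'),\qquad w'=z'+\varepsilon_ps'.\tag{4}$$

Choose the tag uniformly and condition on the tagged state, the partner's state and $\bar y$. Then $(s,w)$ has density $\frac{1+s\theta}2\Phi'(w)$. So $z$ has distribution function $F_\theta$, and $z'$ has distribution function $F_{-\theta}$. It follows that $(s',z')$ has density $\frac{1+s'\theta}2\Phi'(z'+\varepsilon_ps')$. Hence $(s',w')$ has the same conditional law as $(s,w)$.

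A Metropolis swap that carries the momenta along is exact because the momenta are i.i.d. and do not enter the decision. ∎

## B Analysis of round trips

Under (B2) we may replace each state by its energy and take $K_p(x,\cdot)=\pi_p$.

### B.1 The upper bound

Let $c_p$ be the color at level $p$ at the start of an iteration. Let $c'_p$ be the color there after communication and before recoloring. Define functions in $L^2(\Pi\otimes\nu)$ by
$$u_p=\mathbb E[c_p\mid\text{states and memory before exploration}],\qquad v_p=\mathbb E[c'_p\mid x',m'].$$
By stationarity and the definition of colors,
$$u_p=v_p\ \ (1<p<P),\qquad u_1=0,\qquad u_P=1,\qquad \mathbb Ev_1=\mathbb E(1-v_P)=J.\tag{5}$$
Let $K=K_1\otimes\dots\otimes K_P$, acting on the variable $x$.

**Lemma 2.** *Assume (B1) and that each $K_p$ is reversible. Given the states and the memory after exploration, $c_p$ has conditional mean $Ku_p$. Moreover, for every exact scheme,*
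$$\sum_p\|v_p\|^2\le\sum_p\|Ku_p\|^2 .$$

*Proof.* The first claim holds because exploration ignores the colors and $K$ is reversible.

Communication also ignores the colors. So, given the explored states, $m$, $m'$ and the permutation, the conditional mean of $(c'_p)_p$ is a permutation of $(Ku_p)_p$. Permuting preserves the sum of squares. Conditioning on $(x',m')$ alone can only decrease its expectation. ∎

**Proof of Theorem 1(a).** Here $K$ is the orthogonal projection onto functions of the memory. Put $\hat v_p=v_p-Kv_p$. By Lemma 2 and (5),
$$\sum_p\|\hat v_p\|^2\le\sum_p\big(\|Ku_p\|^2-\|Kv_p\|^2\big)=2J-\|Kv_1\|^2-\|1-Kv_P\|^2 .$$

Let $E_p$ be the event that $(p,p+1)$ is active. It has probability $1/2$ and is determined by $m$, and also by $m'$. The function $Kv_1$ has mean $J$ and vanishes off $E_1$, so $\|Kv_1\|^2\ge2J^2$. The same holds for $1-Kv_P$ with $E_{P-1}$. Therefore
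$$\sum_p\|\hat v_p\|^2\le2J-4J^2.\tag{6}$$

Fix $p<P$. The sum $c_1+\dots+c_p$ loses $J$ on average through recoloring, so stationarity gives $\mathbb E[(c'_p-c_p)1_{E_p}]=J$. With $d=c_p-c_{p+1}$ and $d'=c'_p-c'_{p+1}$, this reads $\mathbb E[(d'-d)1_{E_p}]=2J$.

Let $\theta$ and $\theta'$ be the values of $\tanh(\Delta_p/2)$ just before and just after communication. A swap changes the signs of both $d$ and $\theta$, so $d'\theta'=d\theta$ on $E_p$. By (B2), $\theta$ has mean $\kappa_p$ and is independent of $d1_{E_p}$. Hence
$$\mathbb E[d'(\theta'-\kappa_p)1_{E_p}]=\kappa_p\mathbb E[(d-d')1_{E_p}]=-2J\kappa_p .$$

On the left we may replace $d'$ by $v_p-v_{p+1}$. By exactness, $\theta'-\kappa_p$ is centered, independent of $m'$, and has variance $\kappa_p(1-\kappa_p)$. We may therefore replace $d'$ by $\hat v_p-\hat v_{p+1}$ as well. The Cauchy–Schwarz inequality gives
$$4J^2\kappa_p^2\le2\,\mathbb E[(\hat v_p^2+\hat v_{p+1}^2)1_{E_p}]\cdot\tfrac12\kappa_p(1-\kappa_p),$$
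that is, $4J^2\rho_p\le\mathbb E[(\hat v_p^2+\hat v_{p+1}^2)1_{E_p}]$.

The events $E_{p-1}$ and $E_p$ are disjoint. Summing over $p$ and using (6) yields $4J^2R\le2J-4J^2$, which is the claim. ∎

### B.2 Technical lemma

Write the transport step of (4) as $z'=z-2\varepsilon_p\theta+\mathcal E(\theta,z)$.

**Lemma 3.** *Let $\varepsilon_p\le1$ and $s=\pm1$. Let $\theta$ have its law under $(1+s\theta)\bar\mu$, and let $z\sim\mathcal N(\varepsilon_ps,1)$ be independent of $\theta$. Then*
$$\mathbb E\,\big|\mathbb E[\mathcal E(\theta,z)\mid z]\big|\le C\varepsilon_p^3\kappa_p(1-\kappa_p).$$

*Proof.* Write $a=\varepsilon_p$. Both $F_\theta$ and $F_{-\theta}$ lie between $\Phi(\cdot-a)$ and $\Phi(\cdot+a)$, so $t=z'-z$ satisfies $|t|\le2$. It is the root of
$$\Gamma(t,\theta,a)=\frac{F_{-\theta}(z+t)-F_\theta(z)}{\Phi'(z)} .$$
On $|t|\le2$, $|\theta|\le1$, $0\le a\le1$ we have $\partial_t\Gamma\ge ce^{-3|z|}$, and all partial derivatives of $\Gamma$ of order at most 7 are bounded by $Ce^{4|z|}$. By implicit differentiation, $\mathcal E$ is smooth in $(\theta,a)$, with derivatives of order at most 7 bounded by $Ce^{C|z|}$.

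For $\theta\in\{-1,0,1\}$ the transport is exactly a translation by $-2a\theta$, so $\mathcal E=0$. For fixed $\theta$ and $z$, both $F_\theta(z)$ and $F_{-\theta}(z-2a\theta)$ equal
$$\Phi(z-a\theta)+\tfrac12a^2(1-\theta^2)\Phi''(z-a\theta)+O(a^3),$$
so $\mathcal E=O(a^3)$ as $a\to0$.

Taylor's formula in $a$ and divided differences in $\theta$ now give
$$\mathcal E=a^3\theta(1-\theta^2)\psi(\theta,a,z),\qquad|\psi|+|\partial_\theta\psi|\le Ce^{C|z|}.$$
Since $\theta(1-\theta^2)$ has $\bar\mu$-mean zero,
$$\mathbb E[\mathcal E\mid z]=a^3\bar\mu\Big(\theta(1-\theta^2)\big[\psi(\theta,a,z)-\psi(0,a,z)+s\theta\psi(\theta,a,z)\big]\Big).$$
Its absolute value is at most $Ca^3e^{C|z|}\bar\mu(\theta^2-\theta^4)\le Ca^3e^{C|z|}(\kappa_p-\kappa_p^2)$. Integrating over $z$ finishes the proof. ∎

### B.3 Analysis of the momentum rule

**Proof of Theorem 1(b) and (c).** Use the momentum rule on a set $\mathcal S$ of pairs with $\varepsilon_p\le1$, and the Metropolis rule elsewhere. Define $h(1)=0$ and
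$$h(p+1)-h(p)=\begin{cases}\rho_p,&p\in\mathcal S,\\ r_p/(1-r_p),&p\notin\mathcal S.\end{cases}$$

At the start of an iteration, the *heading* $s$ of a replica is $+1$ if it is the lower member of an active pair or is idle at level $P$. Otherwise it is $-1$. In the notation of (4), the next heading of an active replica is $-s'$. The heading of an idle replica flips. To each replica assign
$$Q=h(\text{level})+\frac s2+\frac y{2\varepsilon}.$$

*Drift of $Q$.* At a Metropolis pair, $Q$ changes by $sr_p/(1-r_p)$ with probability $1-r_p$ and by $-s$ with probability $r_p$. The conditional drift is zero.

At a momentum pair, (4) and $\varepsilon_p=\varepsilon(1+\rho_p)$ show that $Q$ changes by
$$\rho_p\frac{s-s'}2-\frac{s+s'}2+\frac{z'-z+\varepsilon_p(s+s')}{2\varepsilon}=\rho_ps-(1+\rho_p)\theta+\frac{\mathcal E(\theta,z)}{2\varepsilon}.$$
Given the past, $\theta$ has its law under $(1+s\theta)\bar\mu$, so its mean is $s\kappa_p$. Since $(1+\rho_p)\kappa_p=\rho_p$, the first two terms cancel in conditional mean. By Lemma 3, the conditional drift has $L^1$ norm at most $C\varepsilon^2\rho_p(1+\rho_p)$.

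*Balance.* Consider the sum of $Q$ over the replicas of color 1. It is stationary and integrable, so its mean change in one iteration is zero. That change has four parts.

1. Active pairs contribute at most $C\varepsilon^2\sum_{p\in\mathcal S}\rho_p(1+\rho_p)$ in absolute value.
2. Level $P$ is idle with probability $1/2$. Its replica has color 1, and its momentum has mean zero before and after the redraw, so the contribution is $-1/2$. An idle replica at level 1 has color 0 and contributes nothing.
3. An arrival at level $P$ adds $h(P)+\frac12+\frac{y_P}{2\varepsilon}$.
4. An arrival at level 1 removes $-\frac12+\frac{y_1}{2\varepsilon}$.

If $y\sim\mathcal N(0,2)$ and $A$ is an event of probability $J$, Jensen's inequality gives $\lambda\mathbb E[y\mid A]\le\lambda^2+\log(1/J)$ for every real $\lambda$. Hence $|\mathbb E[y1_A]|\le2J\sqrt{\log(1/J)}$, where the right side is read as 0 if $J=0$. We obtain
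$$\frac12-C\varepsilon^2\sum_{p\in\mathcal S}\rho_p(1+\rho_p)\le J\big(1+h(P)\big)+\frac2\varepsilon J\sqrt{\log(1/J)}.\tag{7}$$

*Part (b).* Take $\mathcal S=\{p:\rho_p\le1\}$ and $\varepsilon=c_0/\sqrt{1+R}$. For a small universal $c_0\le1/2$, we have $\varepsilon_p\le1$ on $\mathcal S$ and the left side of (7) is at least $1/4$. By (3), $h(P)\le3R$. With $X=J(1+R)$ and $J\log(1/J)\le1$, inequality (7) gives $\frac14\le3X+\frac2{c_0}\sqrt X$. So $X\ge c$.

*Part (c).* We may assume that $\eta$ is below a small universal constant, which forces $R$ to be large. Let $\bar\rho=1+\max_p\rho_p$, let $\mathcal S$ contain all pairs, and take $\varepsilon^2=\eta/(\bar\rho R)$. Then $\varepsilon_p\le\eta^2/\sqrt{\log(2+R)}\le1$ and $1/\varepsilon=R\eta/\sqrt{\log(2+R)}$. So (7) becomes
$$\frac12-C\eta\le J\left(1+R+2R\eta\sqrt{\frac{\log(1/J)}{\log(2+R)}}\right).$$
If $J\le R^{-2}$, the right side is $O(1/R)$, which is impossible. Hence the square root is at most $\sqrt2$, and the claim follows. ∎

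### B.4 Analysis of the budget rule

Condition on an iteration in which $(P-1,P)$ is active, and call it step 0. At step $t=0,\dots,P-2$ the pair $(p,p+1)$ with $p=P-1-t$ is active. We call this sequence of pairs the *diagonal*.

Let $(x_t,b_t)$ and $(\tilde x_t,\tilde b_t)$ be the explored states and the budgets of the upper and lower members at step $t$. By exactness, these four variables are independent and have their stationary laws. Let $\Delta_{(t)}$ be the value of $\Delta_p$ there, and let $f_t=b_t/(b_t+\tilde b_t)$.

The swap at step $t$ is accepted exactly when $b_t-f_t\Delta_{(t)}>0$. In that case the upper replica moves on along the diagonal with this new budget. If every swap is accepted, a replica of color 1 arrives at level 1. Therefore
$$J\ge\tfrac12\,\mathbb P(\text{no rejection on the diagonal}).\tag{8}$$
So far (B2) has not been used.

**Proof of Theorem 1(d).** We may assume $R\le1$. Put $\Delta^\circ=\Delta1_{|\Delta|\le1}$. We have $|\Delta^\circ|\le3|\theta|$, and $|\theta|\ge1/3$ when $|\Delta|>1$. So (2) gives
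$$\mathbb P(|\Delta_p|>1)\le9\kappa_p,\qquad|\mathbb E\Delta^\circ_p|\le3\kappa_p,\qquad\mathbb E(\Delta_p^\circ)^2\le9\kappa_p .$$

By (B2), $\Delta_{(t)}$ is independent of the past, which determines $f_t\in(0,1)$. Let $M=\max_t|\sum_{i\le t}f_i\Delta^\circ_{(i)}|$. Doob's inequality gives $\mathbb E[M^2\mid b_0]\le C(R+R^2)\le CR$.

A rejection requires either $|\Delta_{(t)}|>1$ for some $t$, or $M\ge b_0$. The density of $b_0$ is at most $b^{-1/2}$, so a rejection has probability at most
$$9R+\mathbb E\min(1,CR/b_0^2)\le CR^{1/4}.$$
Now apply (8). ∎

### B.5 Proof of Corollary 1

By (2) and $\theta\Delta\ge2\theta^2$, we have $\kappa_p\le\frac12\mathbb E\Delta_p$. For equal spacing the sum telescopes:
$$\sum_p\kappa_p\le\frac{(\beta_1-\beta_P)\big(\pi_P(U)-\pi_1(U)\big)}{2(P-1)} .$$
So $R=O(1/P)$, and Theorem 1(d) gives (i).

In (ii), $\Delta_p\sim\mathcal N(\ell_p^2,2\ell_p^2)$, where $\ell_p=(\beta_p-\beta_{p+1})\sqrt v$ and $\sum_p\ell_p=L$. By (2) and the Cauchy–Schwarz inequality, $(\mathbb E\Delta_p)^2\le\kappa_p\mathbb E\Delta_p^2$, which rearranges to $\rho_p\ge\ell_p^2/2$. Theorem 1(a) gives $T_\star\ge2P+P\sum_p\ell_p^2\ge2P+L^2$.

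For equal spacing $\ell=L/(P-1)\le1$, we have $\ell^2/2\le\rho_p\le\ell^2/(2-\ell^2)$. The three remaining claims follow from parts (b), (c) and (d) of Theorem 1, respectively. ∎

## C Analysis of imperfect exploration and of bias

### C.1 Proof of Theorem 2

Constants in this subsection may depend on the target, on (C1) and (C2), and on the auxiliary functions chosen below, but not on $P$.

Put $\omega_k(\beta)=\pi_\beta(A_k)$ and $\underline\omega_k=\min_\beta\omega_k(\beta)>0$. By (C1), $\sup_\beta\pi_\beta(U^2)<\infty$. Each $\omega_k$ is twice continuously differentiable, with
$$(\log\omega_k)'=\pi_\beta(U)-\pi_\beta(U\mid A_k).$$
The quantities $r_p$, $\mathbb E|\Delta_p|$, $\|\pi_p-\pi_{p+1}\|_{\rm TV}$ and $|\pi_p(U)-\pi_{p+1}(U)|$ are all $O(1/P)$.

*Upper bound.* Fix $p<P$. A replica that arrives at level 1 in mode $k$ has been in that mode since it last left level $P$. So it has moved from level $p+1$ to level $p$ while in mode $k$. By exactness, such moves occur at rate at most $\mathbb P(E_p,\ x'_p\in A_k)=\frac12\pi_p(A_k)$. Hence $J\le\frac12\sum_k\min_{p<P}\pi_p(A_k)$, which tends to the stated limit.

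For the lower bound we show that one function of mode, level and budget is almost conserved along the diagonal of Section B.4.

*Step 1: the conserved function.* Let $G$ be the survival function of $\mathrm{Gamma}(\frac12,1)$, with $G=1$ on $(-\infty,0]$. Let $\bar f(b)=\mathbb E[b/(b+\tilde b)]$ for $\tilde b\sim\mathrm{Gamma}(\frac12,1)$. Substituting $\tilde b=bu^2$ gives
$$-G'(b)\bar f(b)=\frac2\pi\int_0^\infty\frac{e^{-b(1+u^2)}}{1+u^2}\,du=G(b).$$
The last equality holds because both sides have derivative $-e^{-b}/\sqrt{\pi b}$ and vanish at infinity.

Fix $a\in(0,\frac12)$ and a smooth $\zeta$ that equals 1 on $[0,1-2a]$ and 0 on $[1-a,\infty)$. Set
$$\Psi(\beta,k,b)=\zeta\big(\omega_k(\beta)G(b)/\underline\omega_k\big).$$
This function vanishes for $b$ below some $b_*>0$ and equals 1 for large $b$. So its derivatives in $(\beta,b)$ up to order two are bounded. By the two formulas above,
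$$\partial_\beta\Psi=\partial_b\Psi\cdot\bar f(b)\big(\pi_\beta(U\mid A_k)-\pi_\beta(U)\big).\tag{9}$$

Let $k_t$ be the mode of $x_t$. With $p=P-1-t$, define
$$D_t=\Psi(\beta_p,k_t,b_t-f_t\Delta_{(t)})-\Psi(\beta_{p+1},k_t,b_t).$$
If $\Psi(\beta_P,k_0,b_0)=1$ and the first rejection on the diagonal occurs at step $t$, then $D_0+\dots+D_t$ telescopes to $-1$. Since $G(b_0)$ is uniform and independent of $k_0$,
$$\mathbb P\big(\Psi(\beta_P,k_0,b_0)=1\big)\ge(1-2a)\sum_k\underline\omega_k .$$
By (8), and since $a$ is arbitrary, it remains to prove that $\max_t|\sum_{i\le t}D_i|\to0$ in $L^1$.

*Step 2: linearization.* For a function $\psi$ of the state, let
$$\xi_t[\psi]=-\partial_b\Psi(\beta_{p+1},k_t,b_t)\Big\{f_t\big(\psi(x_t)-\psi(\tilde x_t)\big)-\bar f(b_t)\big(\pi_{p+1}(\psi\mid A_{k_t})-\pi_p(\psi)\big)\Big\},$$
and write $\delta_t=\beta_p-\beta_{p+1}$. Taylor's formula and (9) give $\mathbb E|D_t-\delta_t\xi_t[U]|=O(P^{-2})$.

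The map $\psi\mapsto\xi_t[\psi]$ is linear, and $\mathbb E|\xi_t[\psi]|\le C\sup_\beta\pi_\beta(|\psi|)$. By truncating $U$, it suffices to show that $\max_t|\sum_{i\le t}\delta_i\xi_i[\psi]|\to0$ in $L^1$ for each bounded $\psi$.

For such $\psi$, the variable $\xi_t=\xi_t[\psi]$ is bounded. It is also Lipschitz in the two budgets, because $\partial_b\Psi$ vanishes below $b_*$.

*Step 3: decorrelation.* We claim that for each fixed $j\ge1$, uniformly over $t$ with $p>2j$,
$$|\mathbb E\,\xi_t\xi_{t+j}|\le C\gamma^j+o(1).\tag{10}$$

Couple the process with one in which, from step $t$ on, every active pair swaps and budgets do not change. In the coupled process, the diagonal pair at step $t+j$ consists of the upper replica of step $t$ and the replica that was then at level $p-2j$.

These two replicas follow the same routes and visit the same states in the true process, unless one of $2j$ swaps at prescribed levels and times is rejected. That has probability $O(j/P)$. When no such rejection occurs, their budgets change by at most the sum of the corresponding $|\Delta|$, which has mean $O(j/P)$. We may therefore compute $\xi_{t+j}$ in the coupled process at a cost of $o(1)$.

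In the coupled process, the lower replica at step $t+j$ is independent of the step-$t$ pair and of the subsequent states of the upper replica. Its state is within $O(j/P)$ of $\pi_{p-j}$ in total variation, and its budget is an independent Gamma variable. Put
$$\psi_0=\psi-\sum_k\pi_{p-j+1}(\psi\mid A_k)1_{A_k}.$$
Since the kernels preserve modes,
$$\big|\mathbb E[\xi_{t+j}\mid x_t,b_t,\tilde x_t,\tilde b_t]\big|\le C\,\big|K_pK_{p-1}\cdots K_{p-j+1}\psi_0(x_t)\big|+o(1).$$

Apply (C2) once for each of the $j$ kernels. All intermediate functions are bounded by $2\|\psi\|_\infty$. So passing from one $\pi_q$ to the next changes their squared norms and their means on modes by $O(1/P)$. The $L^2(\pi_{p+1})$ norm of $K_p\cdots K_{p-j+1}\psi_0$ is thus at most $C\gamma^j+o(1)$, which proves (10).

*Step 4: summation.* Cut the diagonal into blocks of a fixed length $n$. By (10), the sum of $\delta_i\xi_i$ over a block has $L^2$ norm at most $C\sqrt{n+o(1)}/P$. Incomplete blocks and the last $O(n)$ steps contribute $O(n/P)$. Hence
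$$\limsup_{P\to\infty}\mathbb E\max_t\Big|\sum_{i\le t}\delta_i\xi_i\Big|\le C/\sqrt n .$$
Letting $n\to\infty$ completes the proof. ∎

### C.2 A test function for an arbitrary ladder

Let $H_p=\sum_{q<p}\log(1+r_q/2)$ and $H=H_P$. Then $\Lambda\log\frac32\le H\le P$.

**Lemma 4.** *There is a bounded function $g$ such that, for all $p$ and all $t\ge0$,*
$$\pi_p(g>H_p+t)\le e^{-t},\qquad\pi_p(g<H_p-t)\le\tfrac32e^{-t}.$$
*In particular, $\pi_p((g-H_p)^2)\le5$.*

If the law of $U$ has atoms, we first attach to each state an independent uniform variable and use it to break ties between equal energies. It is redrawn at every exploration and ignored by the scheme, so no hypothesis or rate changes. We may thus assume that there are no atoms.

*Proof.* The density $\ell=d\pi_{p+1}/d\pi_p$ is nondecreasing in $U$. Let
$$d=\|\pi_p-\pi_{p+1}\|_{\rm TV}=\pi_p\big((\ell-1)_+\big)=\pi_p\big((1-\ell)_+\big).$$
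The triangle inequality gives $r_p\le2d$.

Take $A=\{U>u\}$ with $0<\pi_p(A)<1$. Passing from $\pi_p$ to $\pi_{p+1}$ multiplies the odds of $A$ by $\pi_p(\ell\mid A)/\pi_p(\ell\mid A^c)$. The numerator is at least 1 and the denominator is at most 1. If $\ell\ge1$ on $A$, monotonicity gives $\pi_p(\ell\mid A)\ge1+d$. Otherwise $\ell\le1$ on $A^c$, and $\pi_p(\ell\mid A^c)\le1-d$. In both cases the odds grow by a factor of at least $1+r_p/2$.

Let $M_1\le\dots\le M_P$ be the smallest medians of $U$ under $\pi_1,\dots,\pi_P$. Iterating the bound on the odds gives
$$\pi_p(U\ge M_q)\le e^{-(H_q-H_p)}\quad(q\ge p),\qquad\pi_p(U<M_q)\le e^{-(H_p-H_q)}\quad(q\le p).$$
Set $g(x)=\max\{H_q:M_q\le U(x)\}$, with $g=0$ if there is no such $q$.

For the first tail bound, use the least $q$ with $H_q>H_p+t$. For the second, use the least $q$ with $H_q\ge H_p-t$. Unless the event is empty, this $q$ satisfies $H_q<H_p-t+\log\frac32$. Integrating the two tails gives the second moment bound. ∎

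### C.3 Proof of Theorem 3

We may assume $J>0$. Since $0\le K\le I$, we have $(I-K)^2\le I-K^2$. By Lemma 2 and (5),
$$\sum_p\|u_p-Ku_p\|^2\le\sum_p\big(\|u_p\|^2-\|v_p\|^2\big)\le1-\|v_P\|^2\le2J .$$

Consider the stationary quantity $\sum_pc_pg(x_p)$. A permutation of the replicas does not change it. By Lemma 2, exploration changes its mean by
$$\sum_p\langle Ku_p-u_p,\ g(x_p)-H_p\rangle,$$
where the constants $H_p$ may be subtracted because $Ku_p-u_p$ has mean zero. By Lemma 4, this is at most $\sqrt{2J}\sqrt{5P}$ in absolute value.

Recoloring adds $g(x_P)$ on an event of probability $J$ and subtracts $g(x_1)$ on another event of probability $J$. If $\mathbb P(Z>t)\le ae^{-t}$ for all $t\ge0$, with $a\ge1$, and $\mathbb P(A)=J$, then
$$\mathbb E[Z1_A]\le\int_0^\infty\min(J,ae^{-t})\,dt=J\big(1+\log(a/J)\big).$$
Apply this to $H-g(x_P)$ and to $g(x_1)$. Recoloring then increases the mean by at least $J(H-2-\log\frac32-2\log(1/J))$.

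The two changes must cancel. Dividing by $J$ and using $1/J=T/P\le T/2$, we get
$$H\le\sqrt{10T}+2+\log\tfrac32+2\log(T/2)\le(\sqrt{10}+2)\sqrt T .$$
Since $H\ge0.4\Lambda$, this gives $T\ge\Lambda^2/200$. ∎

### C.4 Proof of Theorem 4

The proof is a change of measure along descents, in the spirit of Jarzynski (1997). Take $\chi=e^{\lambda g}$ with $0\le\lambda\le\frac12$. Expectations below refer to the run without labels.

Consider a descent that leaves level $P$ in iteration $i$ and reaches level 1 in iteration $j$. For $i\le t\le j$, let $I_t$ be the level at which the replica explores and let $x_t$ be its resulting state. Define
$$W=\prod_{t=i}^j\frac{\chi(x_t)}{\pi_{I_t}(\chi)},\qquad S=\sum_{t=i}^j\big(g(x_t)-\pi_{I_t}(g)\big),\qquad D=j-i+1 .$$

*Change of measure.* In the labelled run, consider the following event:

- level $P$ draws label 1 in iteration $i$;
- every other label, initial or drawn up to iteration $j$, is 0;
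- the replica with label 1 makes a descent from iteration $i$ to iteration $j$.

Given label 1, the state at level $p$ has density $\chi/\pi_p(\chi)$ with respect to $\pi_p$. Given label 0, its density tends to 1 uniformly as $\alpha\to0$. So the event has probability
$$(1+o(1))\,\alpha\,\pi_P(\chi)\,\mathbb E[W;\ \text{there is a descent from }i\text{ to }j].$$
For fixed $j$ these events are disjoint, and each puts label 1 on the target chain after iteration $j$. Write $\langle Z\rangle=(nJ_n)^{-1}\mathbb E\sum_{\rm descents}Z$ for the average over descents. Then
$$\liminf_{\alpha\to0}B_n\ge\frac{\pi_P(\chi)}{\pi_1(\chi)}\,J_n\langle W\rangle.\tag{11}$$

*Estimates.* The exponential tails in Lemma 4 give $\lambda\pi_p(g)\le\log\pi_p(\chi)\le\lambda\pi_p(g)+C\lambda^2$. Hence
$$\pi_P(\chi)/\pi_1(\chi)\ge ce^{\lambda H},\qquad W\ge e^{\lambda S-C\lambda^2D}.$$
The descents of one replica are disjoint in time, so $\langle D\rangle\le nP/(nJ_n)=T_n$.

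Along the whole trajectory of a replica, the terms $g(x_t)-\pi_{I_t}(g)$ are martingale differences with conditional variance at most 5. Cut the trajectory at the ends of its descents, which are stopping times, and at time $n$. Each piece contains at most one descent, for which $|S|$ is at most twice the maximal displacement of the martingale on that piece. Doob's inequality, summed over pieces and replicas, gives $\mathbb E\sum_{\rm descents}S^2\le80nP$. Thus $\langle S^2\rangle\le80T_n$.

By Jensen's inequality,
$$\langle W\rangle\ge\exp\big(-\lambda\sqrt{80T_n}-C\lambda^2T_n\big)\ge\exp\big(-1-C_1\lambda^2T_n\big)$$
for a universal $C_1\ge1$. Choose $\lambda=H/(2C_1T_n)$, which is at most $\frac12$ because $H\le P\le T_n$. Then (11) gives
$$\liminf_{\alpha\to0}B_n\ge cJ_n\exp\big(H^2/(4C_1T_n)\big).$$
Since $H\ge0.4\Lambda$, the theorem follows after decreasing $c$. ∎
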